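# The asymptotic cost of path following in Jordan algebras of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strictly feasible conic programs over a JB-algebra of finite rank $r$, and piecewise rational curves which stay in a fixed two-sided neighborhood of the central path. In finite dimension one polynomial arc follows the end of the path, so the total degree needed to reach duality gap $\varepsilon$ stays bounded as $\varepsilon\to0$. We show that this holds for all problems over an algebra exactly when it has at most one infinite-dimensional spin factor. Every other algebra carries a single problem, depending on the neighborhood but not on $\varepsilon$, which requires total degree of order $\sqrt r\log(1/\varepsilon)$ for all small $\varepsilon$. Thus search curves of arbitrarily high order do not improve the classical estimate. We also find the sharp dependence on the upper width of the neighborhood. The positive half follows from a norm-convergent Puiseux expansion of the central path, valid whenever certain sums of subspaces are closed.

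**Key words:** Interior-point algorithms, JB-algebras, spin factors, central path, lower bounds, high-order methods

## 1 Introduction

Faybusovich and Tsuchiya [9] carried primal-dual algorithms, together with their iteration bounds, from Euclidean Jordan algebras to JB-algebras of finite rank. These bounds involve the rank but not the dimension. We ask whether infinite dimension nevertheless has a price. It does, and the price appears when the problem is held fixed and the duality gap tends to zero.

Let $V$ be a JB-algebra of finite rank $r$ with unit $e$, open cone of squares $\Omega$ and scalar product $\langle z,w\rangle=\mathrm{tr}(z\circ w)$. It is a finite direct sum of irreducible factors, each of which is finite-dimensional or a spin factor $\mathbf R\times Y$ with $Y$ a Hilbert space [9, Theorem 2.14]. Given $a,b\in V$ and a closed subspace $X$, a *problem over $V$* is the dual pair

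$$\langle a,z\rangle\to\min,\quad z\in(b+X)\cap\bar\Omega,$$
$$\langle b,w\rangle\to\min,\quad w\in(a+X^\perp)\cap\bar\Omega .$$

We always assume that there is a strictly feasible pair, i.e., a feasible pair in $\Omega\times\Omega$. Put $g=\langle z,w\rangle$ and $\mu=g/r$, and write $\preceq$ for the order defined by $\bar\Omega$. The central path consists of the strictly feasible pairs with $w=\mu z^{-1}$. For $0<\gamma<1<\Gamma$, let

$$\mathcal N(\gamma,\Gamma)=\{(z,w)\text{ strictly feasible}:\ \gamma\mu z^{-1}\preceq w\preceq\Gamma\mu z^{-1}\}.$$

The usual narrow neighborhoods lie in such sets with $\Gamma\le2$. The strictly feasible part of the wide neighborhood $N_{-\infty}(\beta)$ of [9] is $\mathcal N(1-\beta,r)$.

An *arc of degree $d\ge1$* is a map $s\mapsto A(s)/c(s)$ on a compact interval. Here $A$ is a $V\times V$-valued polynomial, $c$ is a real polynomial with no zeros on the interval, and both have degree at most $d$. A *curve* is a continuous concatenation of finitely many arcs, and its *degree* is the sum of their degrees. For a line-search method this is the number of steps. For a method using Taylor polynomials it is the number of linear systems solved.

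Let $d(\varepsilon)$ be the least degree of a curve in $\mathcal N(\gamma,\Gamma)$ from the central point with $\mu=\mu_0:=1/r$ to a point with $\mu\le\varepsilon$.

**Theorem 1.1** *Let $0<\gamma<1<\Gamma$.*

*i) For every problem over $V$ and $0<\varepsilon<\mu_0$,*
$$d(\varepsilon)\le\Big\lceil\frac1{2\delta}\log\frac{\mu_0}{\varepsilon}\Big\rceil,\qquad \delta=\min\Big\{\frac12,\sqrt{1-\gamma},\sqrt{\frac{\Gamma-1}{r}}\Big\}.$$

*ii) If $V$ has at most one infinite-dimensional factor, then for every problem over $V$ the function $d(\varepsilon)$ is bounded.*

*iii) If $V$ has at least two infinite-dimensional factors, there is a problem over $V$ such that, for all $0<\varepsilon<\mu_0$,*
$$d(\varepsilon)\ge\frac1{704}\sqrt{\frac{\gamma r}{\Gamma}}\,\log\frac{\mu_0}{\varepsilon}-r .$$

For fixed $\gamma$ and $2\le\Gamma\le r$, the worst asymptotic cost in case iii) is therefore of exact order $\sqrt{r/\Gamma}\,\log(1/\varepsilon)$.

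Lower bounds of order $\sqrt r\log(1/\varepsilon)$ are known for primal-dual steps of bounded length in the barrier metric [14] and for certain potential-reduction methods [5]. For long-step linear programming algorithms, Todd and Ye [15] proved a bound of order $r^{1/3}$.

The closest predecessors of iii) are the redundant Klee–Minty cubes. Deza, Nematollahi and Terlaky [6] used them to match the upper bound up to logarithmic factors. Mut and Terlaky [13] obtained every exponent below $1/2$ for a predictor-corrector method. We borrow their idea of using many constraints to press the path against a boundary. Counting segments in a neighborhood is also the basis of [1, 2, 3]. Each linear program in these geometric constructions is hard only over a bounded range of accuracies, as ii) shows it must be. Central paths with infinitely many oscillations were constructed in [10] for general smooth convex data.

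In finite dimension, ii) is a consequence of the known semialgebraicity of the central path. See [11] for convergence, [4] for Puiseux expansions and [12] for their use in superlinear methods.

Section 2 proves i) and Section 3 proves iii). Section 4 proves ii) under a more general hypothesis. Section 5 treats the regulator problem and the long-step algorithm of [9], and gives a bound for linear programming with no logarithmic loss.

## 2 The central path and its chords

We use standard facts which hold factor by factor [8, 9]. The cone $\bar\Omega$ is self-dual, and inversion reverses the order on $\Omega$. Let $P$ be the quadratic representation. For $u\in\Omega$, the scaling $(z,w)\mapsto(P(u)z,P(u)^{-1}w)$ preserves $\mu$ and the inequalities defining $\mathcal N(\gamma,\Gamma)$.

Let $(z^0,w^0)$ be strictly feasible. On $(b+X)\cap\Omega$, the strictly convex function $\langle w^0,z\rangle-\mu\log\det z$ has bounded closed sublevel sets. It therefore has a unique minimizer $z(\mu)$, characterized by $w(\mu):=\mu z(\mu)^{-1}\in a+X^\perp$. The central path is bounded for $\mu\le1$, because
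$$\langle z(\mu),w^0\rangle+\langle z^0,w(\mu)\rangle=\langle z^0,w^0\rangle+r\mu .$$

The next computation is familiar in linear programming; compare [2, 16].

**Proposition 2.1** *Let $0<\delta\le1/2$. The segment joining the central points with parameters $\mu$ and $(1-\delta)^2\mu$ lies in $\mathcal N(1-\delta^2,1+r\delta^2)$.*

Proof. Put $\kappa=(1-\delta)^2$. After scaling, the endpoints are $(e,\mu e)$ and $(u,\kappa\mu u^{-1})$, which have a common Jordan frame. Let $u_i$ be the eigenvalues of $u$ and put $\Delta_i=u_i+\kappa/u_i-2\sqrt\kappa\ge0$. Feasibility gives $\langle e-u,e-\kappa u^{-1}\rangle=0$, i.e., $\sum\Delta_i=r\delta^2$.

At the point $s\in[0,1]$ of the segment, the products of corresponding primal and dual eigenvalues are
$$\mu\,[(1-s\delta)^2+s(1-s)\Delta_i].$$
Their mean is $\mu[(1-s\delta)^2+s(1-s)\delta^2]$. Since $s(1-s)\le1/4\le(1-s\delta)^2$, the ratio of each product to the mean lies between $1/(1+\delta^2)$ and $1+r\delta^2$. ∎

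As $(1-\delta)^2\le \exp(-2\delta)$, Theorem 1.1 i) follows.

For lower bounds we count signs. A function $Q$ has *$n$ alternations* along a curve if there are $n$ parameter intervals with disjoint interiors such that $Q$ has strictly opposite signs at the two ends of each.

**Lemma 2.2** *Let $Q$ be a polynomial of degree $k$ in finitely many continuous affine functions of $(z,w)$. Along a curve of degree $d$ it has at most $kd$ alternations.*

Proof. In each interval take the first zero of $Q$. These zeros are distinct, and each lies on an arc where $Q$ does not vanish identically. On such an arc $A/c$ of degree $d'$, the function $c^kQ$ is a nonzero polynomial of degree at most $kd'$. ∎

## 3 Algebras with two infinite-dimensional factors

We prove a stronger form of iii), in which the factors $V_i$ of $V$ may be weighted. Call positive numbers $c_i$ *admissible* if $\sum c_i\,\mathrm{rank}(V_i)\le\Gamma r$. Let $\mathcal N_c$ be the set of strictly feasible pairs whose components satisfy
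$$\gamma\mu z_i^{-1}\preceq w_i\preceq c_i\mu z_i^{-1}.\tag{1}$$
The choice $c_i=\Gamma$ gives $\mathcal N(\gamma,\Gamma)$.

**Theorem 3.1** *Let $V$ have at least two infinite-dimensional factors, and let $0<\gamma<1<\Gamma$. There is a problem over $V$ with the following property. For all admissible weights and all $0<\varepsilon<\mu'\le1/r$, every curve in $\mathcal N_c$ along which $\mu$ passes from $\mu'$ to $\varepsilon$ has degree at least*
$$\frac1{704}\sqrt{\frac{\gamma r}{\Gamma}}\,\log\frac{\mu'}{\varepsilon}-r.$$

The construction has two parts. Linear inequalities keep the curve close to a polygon circumscribed about a conic, so that it crosses the conic near most vertices. The two spin factors drive it back and forth along this polygon forever.

### 3.1 The polygon

Let $r\ge7$, let $K\ge r/8$ be an integer, and put
$$h=16\pi\sqrt{\frac{\Gamma}{\gamma r}},\qquad L=Kh\ge2\pi\sqrt{r/\gamma}\ge\frac{16}{\sqrt\gamma}.\tag{2}$$
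In scalar formulas $e$ is the base of the natural logarithm. Fix $\kappa_0,\dots,\kappa_K\ge0$ with $\sum\kappa_j\le\Gamma$. We consider real numbers $p,q$ and positive numbers $x,g,\omega_0,\dots,\omega_K$ such that, with $\omega=\sum\omega_j$,
$$\ell_j:=e^{-jh}p+e^{jh}q-x>0,\qquad \omega_j\ell_j\le\kappa_jg\quad(0\le j\le K),\qquad \omega x\ge\frac{\gamma g}8 .\tag{3}$$
Put $Q=4pq-x^2$. When $p,q>0$, put $\theta=\frac12\log(p/q)$.

**Lemma 3.2** *There is a set $I\subset\{0,\dots,K-1\}$ with $|I|\ge K/2$, independent of $p,q,x,g,\omega_j$, such that (3) and $p,q>0$ imply:*

*i) $Q>0$ if $\theta=jh$ with $0\le j\le K$;*

*ii) $Q<0$ if $\theta=(i+\frac12)h$ with $i\in I$.*

*If all $\kappa_j$ equal $\Gamma/r$, one can take $I=\{0,\dots,K-1\}$.*

Proof. Let $I$ consist of the indices $i$ with
$$S_i:=\sum_j\frac{\kappa_j}{(j-i-\frac12)^2}<\frac{\gamma h^2}{16}=\frac{16\pi^2\Gamma}{r}.$$
Since $\sum_{n\in\mathbf Z}(n-\frac12)^{-2}=\pi^2$, we have $\sum_iS_i\le\pi^2\Gamma$. Hence at most $r/16\le K/2$ indices are excluded. If $\kappa_j=\Gamma/r$, then $S_i\le\pi^2\Gamma/r$ and none is excluded.

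With $G=2\sqrt{pq}$ we have $\ell_j=G\cosh(\theta-jh)-x$ and $Q=G^2-x^2$. Thus i) follows from $\ell_j>0$. In case ii), suppose that $G\ge x$. Then $\ell_j\ge\frac12xh^2(j-i-\frac12)^2$, and
$$\omega x=\sum_j\omega_j\ell_j\frac{x}{\ell_j}\le\frac{2g}{h^2}S_i<\frac{\gamma g}8 .$$
This contradicts (3). ∎

### 3.2 The problem

Write $V=(\mathbf R\times Y_1)\oplus(\mathbf R\times Y_2)\oplus V'$ with $Y_1,Y_2$ infinite-dimensional. Identify a closed subspace of each $Y_i$ with the space $l^2$ of sequences $\xi=(\xi_0,\xi_1,\dots)$. For $M\ge2$, define
$$(T\xi)_k=M^{-2k}\xi_k,\qquad p=\sum_{k\text{ even}}M^{-k}\xi_k,\qquad q=\sum_{k\text{ odd}}M^{-k}\xi_k .\tag{4}$$

Assume that $r\ge7$. Take $K=\lfloor(r-5)/2\rfloor$ and $N=r-5-K$, so that $K,N\ge r/8$. Put $M=100e^{3L}/\gamma$. The variables are $t,\xi,x_1,\dots,x_N$. With $x=\sum x_i$ and $\ell_j$ as in (3), the problem is
$$t\to\min,\qquad\|T\xi\|\le t,\quad\|\xi\|\le1,\quad x_i\ge0\ \ (1\le i\le N),\quad\ell_j\ge0\ \ (0\le j\le K).\tag{5}$$

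To place it in $V$, choose a Jordan frame $f_1,\dots,f_N,f'_0,\dots,f'_K$ of $V'$, which has rank $r-4$. Let $b+X$ be the set of all
$$z=\Big((t,T\xi),\ (1,\xi),\ \sum x_if_i+\sum\ell_jf'_j\Big),$$
and choose $a$ so that $\langle a,z\rangle=t$. The linear part of this parametrization is bounded below, so $X$ is closed.

Write $w=(\frac12(\tau,-\eta),\frac12(\lambda,-\zeta),w')$ and $\omega_j=\langle w',f'_j\rangle$. Comparing coefficients in $\langle z,w\rangle$ shows that $w\in a+X^\perp$ if and only if
$$\tau=1,\qquad\langle w',f_i\rangle=\omega,\qquad M^{-2k}\eta_k+\zeta_k=M^{-k}\sum_j\omega_je^{\mp jh}\tag{6}$$
for all $i$ and $k$, with the upper sign for even $k$. In that case $g=t+\lambda$.

A strictly feasible $z$ is given by $t=1$, $\xi=(\frac12,0,\dots)$ and small $x_i>0$. For a strictly feasible $w$, take $w'=(K+1)\sum f_i+\sum f_j'$ and $\eta=0$, determine $\zeta\in l^2$ from (6), and take $\lambda>\|\zeta\|$.

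Let $(z,w)\in\mathcal N_c$. Pairing (1) with $f_i$ gives $\omega x_i\ge\gamma\mu$, so $\omega x\ge\gamma N\mu\ge\gamma g/8$. Pairing (1) with $f'_j$ gives $\omega_j\ell_j\le\kappa_jg$, where $r\kappa_j$ is the weight of the factor containing $f'_j$. Admissibility gives $\sum\kappa_j\le\Gamma$. Hence (3) holds throughout $\mathcal N_c$ with fixed $\kappa_j$.

In particular $p+q=\ell_0+x>0$, so $\rho=q/(p+q)$ is continuous on $\mathcal N_c$.

**Lemma 3.3** *Let $(z,w)\in\mathcal N_c$ and $g=M^{-2k}$ for an integer $k\ge0$. Then $\rho<1/(1+e^{2L})$ if $k$ is even, and $\rho>1/2$ if $k$ is odd.*

Proof. Both $t$ and $\lambda$ are positive, so both are less than $g$. Thus $|\xi_i|\le\min\{1,M^{2i-2k}\}$, i.e.,
$$M^{-i}|\xi_i|\le M^{-k-|i-k|}.$$
Let $y=q$ if $k$ is even and $y=p$ if $k$ is odd. Summing over odd $i-k$ gives $|y|\le3M^{-k-1}$.

Next, $\|\eta\|<1$ and $\|\zeta\|<\lambda$, so the $k$-th equation in (6) gives $M^{-k}e^{-L}\omega\le2g$. By (3),
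$$p+q>x\ge\frac{\gamma g}{8\omega}\ge\frac{\gamma}{16}e^{-L}M^{-k}.$$
Therefore
$$\frac{|y|}{p+q}\le\frac{48e^L}{\gamma M}=0.48\,e^{-2L}<\frac1{1+e^{2L}}<\frac12 .$$
Both assertions follow. ∎

**Proof of Theorem 3.1 for $r\ge7$.** Consider the part of the curve between the first times at which $g=M^{-2k}$ and $g=M^{-2k-2}$. By Lemma 3.3, on this part $\rho$ takes all the values $1/(1+e^{2\theta})$ with $\theta=0,\frac h2,h,\dots,Kh$, and their first hitting times are monotone in $\theta$. At these times $p,q>0$ and $\frac12\log(p/q)=\theta$.

By Lemma 3.2, $Q$ has at least $2|I|\ge K$ alternations on this part. The curve contains at least $\log(\mu'/\varepsilon)/(2\log M)-2$ such parts, with disjoint interiors. By (2),
$$2\log M=6L+2\log(100/\gamma)\le7Kh .$$
Lemma 2.2 now bounds the degree from below by $\log(\mu'/\varepsilon)/(14h)-K$. Finally, $14\cdot16\pi<704$. ∎

**Proof of Theorem 3.1 for $4\le r\le6$.** No polygon is needed. Use (4) with $M=200/\gamma$, put $x=p+q$, and consider
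$$t\to\min,\qquad\|T\xi\|^2\le tx,\quad t,x\ge0,\quad\|\xi\|\le1 .$$
Embed $l^2$ in $Y_1$ orthogonally to a unit vector $u$, and let $f_\pm=\frac12(1,\pm u)$. Let $e'$ be the unit of $V'$, omitting this component if $r=4$. The primal and dual affine spaces consist of the points
$$z=\big(tf_++xf_-+(0,T\xi),\ (1,\xi),\ e'\big),$$
$$w=\big(f_++\omega f_--\tfrac12(0,\eta),\ \tfrac12(\lambda,-\zeta),\ w'\big),$$
where $\eta\perp u$ and $M^{-2k}\eta_k+\zeta_k=M^{-k}\omega$ for all $k$. Here $g=t+\lambda+\mathrm{tr}\,w'$.

A strictly feasible pair is given by $t=\omega=1$, $\xi=(\frac12,0,\dots)$, $\eta=0$, $w'=e'$ and large $\lambda$. On $\mathcal N_c$ we have $\|\eta\|^2<4\omega$. Pairing (1) with $f_-$ gives
$$\omega\ge\frac{\gamma\mu t}{tx-\|T\xi\|^2}\ge\frac{\gamma g}{6x}.$$

Suppose that $g=M^{-3k}$. The $k$-th dual equation gives $\omega M^{2k}\le2\sqrt{\omega M^{2k}}+1$. Hence $\omega\le6M^{-2k}$ and $x\ge\gamma M^{-k}/36$. Using $\|T\xi\|\le\sqrt{tx}$ for $i<k$ and $\|\xi\|\le1$ for $i>k$, we get
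$$\frac1x\sum_{i\ne k}M^{-i}|\xi_i|\le2M^{k-1}\sqrt{\frac tx}+\frac{2M^{-k-1}}x\le\frac{84}{\gamma M}<\frac12 .$$
So the linear function $p-q$ has sign $(-1)^k$. By Lemma 2.2 the degree is at least $\log(\mu'/\varepsilon)/(3\log M)-2$. This suffices, since $3\log M\le16/\sqrt\gamma$ and $r\le6$. ∎

**Remark:** Consider a barrier $-\sum k_i\log\det z_i$ with $k_i\ge1$ and parameter $\nu=\sum k_i\,\mathrm{rank}(V_i)\le Ar$. Its neighborhood
$$\gamma_0k_i(g/\nu)z_i^{-1}\preceq w_i\preceq\Gamma k_i(g/\nu)z_i^{-1}$$
lies in $\mathcal N_c$ with $\gamma=\gamma_0/A$ and $c_i=\Gamma k_ir/\nu$. For fixed $A$, one problem is thus hard for all these barriers at once.

## 4 Closed sums and Puiseux expansions

Let $\mathbf R\times Y_i$, $1\le i\le m$, be the infinite-dimensional factors of $V$. Then $V=Y_0\oplus Y_1\oplus\dots\oplus Y_m$ orthogonally, where $Y_0$ is finite-dimensional. Let $\pi_i$ be the projection onto $Y_i$. Consider the condition
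$$X+\sum_{i\in J}Y_i\ \text{ is closed for every }J\subset\{1,\dots,m\}.\tag{7}$$
Since $\dim Y_0<\infty$, it then holds for every $J\subset\{0,\dots,m\}$.

If $m\le1$, condition (7) is automatic: $X$ is closed, and for $m=1$ the sum $X+Y_1$ contains a closed subspace of finite codimension. So Theorem 1.1 ii) is a special case of the following result.

**Theorem 4.1** *Suppose that (7) holds. For some integer $n\ge1$ and all small $s>0$, the pair $(z(s^n),w(s^n))$ is the sum of a norm-convergent power series in $s$. Moreover, $d(\varepsilon)$ is bounded for all $0<\gamma<1<\Gamma$.*

We use the following facts about globally subanalytic sets, which we call *definable* [7].

- Semialgebraic sets are definable. So is the graph of the restriction to $[0,1]^m$ of a real-analytic function on $\mathbf R^m$.
- The class is closed under Boolean operations, products and projections. Definable subsets of $\mathbf R$ are finite unions of points and intervals.
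- A definable real function of small $\mu>0$ is, near $0$, a convergent Laurent series in some $\mu^{1/n}$ with finitely many negative powers.

For positive $\lambda_0,\dots,\lambda_m$, put $\Lambda=\sum\lambda_i\pi_i$. For $u\in Y_0$, let $(Z,W)$ be the unique solution of
$$\Lambda Z+W=u,\qquad Z\in b+X,\qquad W\in a+X^\perp.\tag{8}$$
We must control this solution when the ratios of the $\lambda_i$ degenerate. The decomposition below is a Hilbert space version of layered least squares [16].

**Lemma 4.2** *Assume (7), and relabel $Y_0,\dots,Y_m$ in any order. On the region $\lambda_0\ge\dots\ge\lambda_m>0$, put $\tau_l=\sqrt{\lambda_l/\lambda_{l-1}}\in(0,1]$. On this region $Z$ is a finite sum*
$$Z=\sum_k\varphi_k(\lambda,u)Z_k(\tau_1,\dots,\tau_m),\tag{9}$$
*where the real functions $\varphi_k$ are semialgebraic and the maps $Z_k:\mathbf R^m\to V$ are real-analytic.*

Proof. Let $X_j=X\cap(Y_j\oplus\dots\oplus Y_m)$ and $X_{m+1}=0$. Let $H_j=X_j\ominus X_{j+1}$, with orthogonal projection $\Pi_j$. The map $\pi_j$ is injective on $H_j$, and its image
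$$\pi_jH_j=Y_j\cap(X+Y_{j+1}+\dots+Y_m)$$
is closed by (7). Hence $\pi_j$ is bounded below on $H_j$.

Put $R=\sum_j\lambda_j^{-1/2}\Pi_j$. The restriction of $\Lambda^{1/2}R$ to $X=\bigoplus H_j$ is
$$B(\tau)=\sum_{j\le l}\tau_{j+1}\cdots\tau_l\,\pi_l\Pi_j .$$
This is a polynomial in $\tau$. It is block triangular, with diagonal blocks $\pi_j|_{H_j}$ independent of $\tau$. By induction on $j$, for every $\tau\in\mathbf R^m$ we get $\|\Pi_jx\|\le C(\tau)\|B(\tau)x\|$ for $x\in X$. Thus $(B^*B)^{-1}$ exists on $X$ and is real-analytic on $\mathbf R^m$.

Since $B^*B=R\Lambda R|_X$, projecting (8) onto $X$ gives
$$Z=b+R\,(B^*B)^{-1}R\,(u-a-\Lambda b).$$
Expanding $R$ and $\Lambda$, and writing $u$ in a basis, yields (9). ∎

**Proof of Theorem 4.1.** We return to the original labels. There are finitely many orderings of the $\lambda_i$. By Lemma 4.2, $\pi_0Z$ and the numbers $\|\pi_iZ\|^2$ are therefore definable functions of $(\lambda,u)$.

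Let $Z^{(i)}$ be the component of $Z$ in $\mathbf R\times Y_i$. Consider the conditions
$$\lambda_0=1,\qquad Z\in\Omega,\qquad\lambda_i\det Z^{(i)}=\mu\ \ (1\le i\le m),\qquad u=\pi_0(Z+\mu Z^{-1}).\tag{10}$$
In a spin factor, $(t,y)^{-1}=(t,-y)/(t^2-\|y\|^2)$. Hence (10) is a semialgebraic condition on $\mu,\lambda,u,\pi_0Z$ and the $\|\pi_iZ\|^2$.

The same formula shows that (8) and (10) imply $W=\mu Z^{-1}$, so $Z=z(\mu)$. Conversely, if $(\lambda,u)$ is obtained from $z(\mu)$ by the equations in (10), then the central point solves (8). Thus (10) has exactly one solution $(\lambda(\mu),u(\mu))$, and this solution is definable.

For small $\mu$ the ordering of the $\lambda_i(\mu)$ is constant. For a suitable $n$, the finitely many functions $\lambda_i,u,\tau_l,\varphi_k$ of $s=\mu^{1/n}$ are meromorphic at $0$. The $\tau_l$ are bounded, hence analytic. By (9) and (8), $z(s^n)$ and $w(s^n)$ are $V$-valued meromorphic functions near $0$. They are bounded for small $s>0$, hence analytic.

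Let $(\hat z(s),\hat w(s))$ be their Taylor polynomial of degree $n$. It lies in $(b+X)\times(a+X^\perp)$, since these affine spaces are closed. Boundedness of the path and $w(\mu)=\mu z(\mu)^{-1}$ give $z(\mu),w(\mu)\succeq c\mu e$ for some $c>0$. The truncation error is $O(s^{n+1})$, so
$$(1-Cs)z(s^n)\preceq\hat z(s)\preceq(1+Cs)z(s^n),$$
and likewise for $\hat w$.

Consequently, for all sufficiently small $s>0$, the segment from $(z(s^n),w(s^n))$ to $(\hat z(s),\hat w(s))$ lies in $\mathcal N(\gamma,\Gamma)$. Fix such an $s$ and reach the central point $\mu=s^n$ by Proposition 2.1. Cross this segment, and then follow the polynomial arc towards $s=0$ until $\mu\le\varepsilon$. The degree of this curve does not depend on $\varepsilon$. ∎

## 5 Examples

### 5.1 The multi-criteria regulator

In [9, Section 5] one minimizes $\max_i\|W_iy\|$ over a translate of a closed subspace $Z$ of a Hilbert space. There $X$ consists of the points $((t,W_1\zeta),\dots,(t,W_m\zeta))$ with $t\in\mathbf R$ and $\zeta\in Z$.

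Suppose that every $W_i$ is bounded below on $Z$. If $J$ omits an index, the projection of $X$ along $\sum_{i\in J}Y_i$ is the range of an operator which is bounded below. Hence $X+\sum_{i\in J}Y_i$ is closed. If $J$ omits no index, this sum contains a closed subspace of finite codimension and is again closed.

Thus Theorem 4.1 applies, without any complementarity assumption. This covers the regulator problem when all its weight matrices are continuous and positive definite on the closed time interval.

### 5.2 Straight steps and the long-step algorithm

Theorem 1.1 ii) does need arcs of degree greater than one. Over $V=(\mathbf R\times\mathbf R^2)\oplus\mathbf R^{r-2}$, consider
$$t\to\min,\qquad t\ge x^2,\qquad x\ge0\ \ (\text{repeated }r-2\text{ times}).\tag{11}$$
Let $u,u'$ be an orthonormal basis of $\mathbf R^2$ and $f_\pm=\frac12(1,\pm u)$. The spin components of $z$ and $w$ are $tf_++f_-+(0,xu')$ and $f_++\lambda f_--(0,yu')$. The other components of $w$ have sum $2y$, and $g=t+\lambda$.

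The central path is given by $x=y$, $t=\lambda=x^2+\mu$ and $2x^2=(r-2)\mu$. It is quadratic in the parameter $x$.

For a strictly feasible pair with $w\preceq\Gamma\mu z^{-1}$, pairing with the spin component of $z$ gives
$$0<g-x^2-y^2\le g-2xy\le2\Gamma g/r .$$
Consider a segment of such pairs on which $g$ decreases from $g_0$ to $g_1$. Evaluating the display at the midpoint shows that $(x,y)$ moves by at most $\sqrt{8\Gamma g_0/r}$. Hence $\sqrt{g_1}\ge\sqrt{g_0}\,(1-3\sqrt{2\Gamma/r})$, and
$$g_1\ge\big(1-9\sqrt{\Gamma/r}\big)g_0 .\tag{12}$$

The algorithm of [9] imposes no upper bound on $w$, but its direction supplies one. In Nesterov–Todd scaling $z=w=v$. A step of length $\alpha\in[0,1]$ with centering parameter $\sigma\in[0,1]$ gives
$$z_\alpha+w_\alpha=(2-\alpha)v+\alpha\sigma\mu v^{-1},\qquad\mu_\alpha=(1-\alpha+\alpha\sigma)\mu .$$
Put $\phi(s)=(1-\frac\alpha2)s+\frac{\alpha\sigma}{2s}\le\max\{s,1/s\}$. Let $A$ be $\sqrt\mu$ times the maximum of $\phi$ on the spectrum of $v/\sqrt\mu$. If $z_\alpha\in\Omega$, then
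$$w_\alpha\preceq2Ae-z_\alpha\preceq A^2z_\alpha^{-1}.\tag{13}$$

**Proposition 5.1** *Fix $\beta,\sigma\in(0,1)$ and let $r$ be sufficiently large in terms of them. On (11), the long-step algorithm of [9] with neighborhood $N_{-\infty}(\beta)$ and centering parameter $\sigma$, started on the central path, satisfies for every $k$*
$$\mu_{k+1}\ge\Big(1-\frac{13}{\sqrt{(1-\beta)r}}\Big)\mu_k .$$

Proof. Put $\gamma=1-\beta$, $\Gamma=2/\gamma$ and $\bar\alpha=\min\{\frac12,2\sigma\}$. Suppose that the current iterate is in $\mathcal N(\gamma,\Gamma)$. For $\alpha\le\bar\alpha$,
$$\phi(\sqrt\gamma)^2\le\frac1\gamma\le\Gamma(1-\alpha),\qquad\phi(\sqrt\Gamma)^2\le\Gamma\Big(1-\alpha+\frac{\alpha\sigma}2+\frac{\alpha^2}4\Big).$$
Both bounds are at most $\Gamma\mu_\alpha/\mu$. Since $\phi$ is convex, (13) gives $w_\alpha\preceq\Gamma\mu_\alpha z_\alpha^{-1}$ for $\alpha\le\min\{\alpha_k,\bar\alpha\}$, where $\alpha_k$ is the step taken.

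By (12), $(1-\sigma)\min\{\alpha_k,\bar\alpha\}\le9\sqrt{\Gamma/r}$. For large $r$ this forces $\alpha_k<\bar\alpha$. The next iterate is then in $\mathcal N(\gamma,\Gamma)$, and the claim follows from (12) by induction. ∎

### 5.3 Linear programming

Without the spin factors, the polygon of Section 3 can still be traversed once.

**Proposition 5.2** *Let $0<\gamma<1<\Gamma$ and $r\ge256\pi^2\Gamma/\gamma$. There is a linear program with $r$ inequalities on which every curve in $\mathcal N(\gamma,\Gamma)$ from $g=1$ to $g=g_1\ge e^{-\sqrt r}$ has degree at least*
$$\frac1{32\pi}\sqrt{\frac{\gamma r}\Gamma}\,\log\frac{\gamma^2}{1728\,g_1}-2 .$$

Proof. Take $K=\lfloor(r-1)/2\rfloor$, $N=r-1-K$ and $p=1$. With $x=\sum_{i\le N} x_i$, minimize $q$ subject to $x_i\ge0$ and $\ell_j\ge0$. Dual feasibility means that each $x_i$ has multiplier $\omega$ and $\sum\omega_je^{jh}=1$. Both problems are strictly feasible, and $g=q+\sum\omega_je^{-jh}>q$. As before, (3) holds with $\kappa_j=\Gamma/r$.

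At $g=1$, the inequality $\ell_0>0$ gives $q>-1$. By Cauchy–Schwarz, $\omega^2\le g-q<2$, so $x>\gamma/12$.

Since $h\le1$ and $L\ge16/\sqrt\gamma$, some $j\le K$ satisfies $\gamma/72\le e^{-jh}\le\gamma/24$. Then $\ell_j>0$ gives $q>\gamma^2/1728$.

So along the curve $\theta=-\frac12\log q$ traverses the interval from $\frac12\log(1728/\gamma^2)$ to $\frac12\log(1/g_1)\le L$, if this interval is nonempty. By Lemma 3.2, each subinterval $[ih,(i+1)h]$ contributes two alternations of $Q$. Lemma 2.2 completes the proof. ∎

**Corollary 5.3** *Let $0<\beta<1$ and $g_1=(1-\beta)^2/5000$. There is $c(\beta)>0$ such that, for all large $r$, some linear program with $r$ inequalities has the following property. Any sequence of primal-dual Newton steps with $\alpha_k,\sigma_k\in[0,1]$, which starts at the central point with $g=1$ and has its iterates in $N_{-\infty}(\beta)$, needs at least $c(\beta)\sqrt r$ steps to reach $g\le g_1$.*

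Proof. Put $\gamma=1-\beta$. Along a step, the $i$-th complementary product is $(1-\alpha)v_i^2+\alpha\sigma\mu+\alpha^2\Delta_i$ for some real $\Delta_i$. It is at least $\gamma\mu_\alpha$ on the whole step. This is immediate if $\Delta_i\ge0$, and follows from concavity and the endpoint conditions otherwise.

By (13), the largest product along a step is at most $\max\{\max_iv_i^2,\mu/\gamma\}$. By induction no product ever exceeds $1/(\gamma r)$. So the polygonal line lies in $\mathcal N(\gamma,1/(\gamma g_1))$ until $g=g_1$, and Proposition 5.2 applies. ∎

For this class of algorithms, the corollary raises the exponent $1/3$ of [15] to $1/2$.

## 6 Concluding Remarks

The rank governs the uniform iteration bound, as in [9]. Whether a fixed problem can attain that bound forever, against search curves of every degree, is decided by the number of infinite-dimensional factors. The threshold is two. In (5) the obstruction is the non-closed range of $T$, whose singular values supply a new scale each time an old one is exhausted.

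Our lower bounds concern methods whose search curves stay in the stated neighborhoods, and the Newton methods of Section 5. They are not lower bounds for arbitrary algorithms. The bound on $d(\varepsilon)$ in Theorem 4.1 depends on the problem, and we have not estimated it. Proposition 5.1 shows that the factor $r$ in [9, Theorem 4.4] cannot be lowered below order $\sqrt r$. We do not determine its true order between these two.
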